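# Sample Complexity Curves of Individual Regression Functions in Estimation of the Maximum via Selective Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A $\beta$-Hölder function on $[0,1]^d$ is observed at sequentially chosen points, with noise of bounded variance. It satisfies a margin condition with exponent $0\le\gamma\le d/\beta$, which is a volume condition for $\beta\le1$ and a covering condition for $\beta>1$. In the worst case, estimating its maximum to accuracy $\varepsilon$ takes about $\varepsilon^{-(2+d/\beta-\gamma)}$ observations. We determine, up to a factor $\varepsilon^{-o(1)}$, all the sample complexity curves that one fixed function can force on fixed-budget procedures as $\varepsilon\to0$. They are the curves lying below a member of an explicit family of staircases. The upper bound is attained by one randomized procedure that knows none of the parameters. As a consequence, we find the exact proportion of scales at which a given exponent can be forced. If $\gamma<d/\beta$, this proportion is zero for the minimax exponent. In contrast, if $\gamma>0$ and the whole set of maximizers must be enclosed, one function forces the minimax rate at every accuracy.

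**Keywords:** Regression, optimization, selective sampling, individual lower bounds, margin condition, level sets.

## 1. Introduction

Let $\eta(x)=\mathbb E(Y|X=x)$ be a regression function on $[0,1]^d$, let $M$ be its maximum, and let $L_M$ be the set where the maximum is attained. Minsker (2013) studied estimation of $M$ and $L_M$ when the design points are chosen sequentially. He assumed Hölder smoothness $\beta\le1$, self-similarity, and the margin condition $\mathrm{Vol}\{\eta\ge M-\tau\}\lesssim\tau^\gamma$. His algorithm estimates $M$ within $\varepsilon$ and encloses $L_M$ in a set of $4\varepsilon$-optimal points. Up to logarithms, it uses
$$\varepsilon^{-(2+s-\gamma)},\qquad s:=d/\beta, \tag{1}$$
observations. He conjectured that this rate is optimal for $M$ alone.

In the worst case the exponent in (1) is the right one. The hard examples are needles in a haystack, as in Auer et al. (2007), and they change with $\varepsilon$. An experimenter who asks for more accuracy, however, keeps the same function. We ask how far (1) can be improved in that situation. At which accuracies, and how strongly, can one function be hard?

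We give a complete answer at the level of exponents. Write $\varepsilon=2^{-u}$. Take a nondecreasing function $V$ with $\gamma u\le V(u)\le su$, and put
$$\Phi_V(u)=\sup_{0\le t\le u}\big(2t+V(t)-V(t-)\big).$$
For every $V$ and every fixed-budget procedure, there is a function that requires $2^{\Phi_V(u)-o(u)}$ observations for all $u$. Conversely, there is one procedure whose sample complexity on each function of the class is at most $2^{\Phi_V(u)+o(u)}$ for some $V$. Both statements hold for estimating $M$ and for finding a near-maximizer. They cover all $\beta>0$, with the margin condition expressed by covering numbers when $\beta>1$.

Thus any excess over the parametric cost $\varepsilon^{-2}$ comes from jumps of $V$, and these jumps draw on a limited supply. If $\gamma<s$, our procedure needs the rate (1) only on a set of scales $u$ of logarithmic density zero. If $\gamma\le2$ and it needs (1) along one sequence of accuracies, then it needs only $\varepsilon^{-2-o(1)}$ observations along another. No such gain is possible for $L_M$ when $\gamma>0$. The two problems that Minsker's algorithm solves at the same cost therefore behave differently for individual functions.

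Upper bounds of the form (1) for finding a near-maximizer go back to Kleinberg et al. (2008) and Bubeck et al. (2011). Adaptive versions without self-similarity are due to Grill et al. (2015), Locatelli and Carpentier (2018) and Bartlett et al. (2019). Wang et al. (2019) obtain local minimax rates, and Paquier et al. (2026) find the exact logarithmic factor over Hölder balls. In these two lower bounds the hard function depends on the sample size. Instance-dependent bounds for procedures that must certify their accuracy are given by de Montbrun and Gerchinovitz (2024) and Zhao (2026). We do not ask for a certificate.

The closest earlier results are the lower bounds of Kleinberg (2004) and Kleinberg et al. (2008). They use nested bumps to build one function on which the worst-case regret exponent occurs *infinitely often*. Individual lower bounds in other settings appear in Antos et al. (2000) and Hinder and Jiang (2026). Our lower bound adapts the nested construction to an arbitrary $V$. The main new step is the converse, which shows that no function is harder than these examples. The form of the answer was suggested by the description of Diophantine exponents through piecewise linear templates (Roy, 2015).

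Section 2 gives the definitions and outlines the method. Section 3 proves the lower bounds. Section 4 describes the procedure, proves the upper bound and draws the consequences.

## 2. Notations, assumptions and overview of results

We write $\log$ for the binary logarithm and $\ln$ for the natural one. Cubes are closed and axis-parallel. Set
$$E_\tau=\{x\in[0,1]^d:\ \eta(x)\ge M-\tau\}.$$
A model $P$ specifies the law of $Y$ given $X=x$ for each $x$. Given the past and the current design point, each response is drawn from this law.

**Assumption 1** *There is $\sigma<\infty$ such that $\mathrm{Var}(Y|X=x)\le\sigma^2$ for all $x$.*

**Assumption 2** *Let $r$ be the largest integer strictly below $\beta$. The function $\eta$ is $r$ times continuously differentiable. For some $B<\infty$, its Taylor polynomials $T_x$ of degree $r$ satisfy $|\eta(y)-T_x(y)|\le B\|x-y\|_\infty^\beta$ on $[0,1]^d$.*

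**Assumption 3** *There is $K<\infty$ such that, for $0<\tau\le1$, the set $E_\tau$ can be covered by at most $K\tau^{\gamma-s}$ cubes of side $\tau^{1/\beta}$.*

Assumption 3 always holds when $\gamma=0$. For $\beta\le1$ it is equivalent to Minsker's condition $\mathrm{Vol}(E_\tau)\le K'\tau^\gamma$. One direction is immediate. For the other, partition $[0,1]^d$ into dyadic cubes with side in $(\tau^{1/\beta}/2,\tau^{1/\beta}]$, and note that those meeting $E_\tau$ lie in $E_{(1+B)\tau}$.

**Definition 1** *For $\beta>0$ and $0\le\gamma\le s$, the class $\mathcal P(\beta,\gamma)$ consists of the models satisfying Assumptions 1–3.*

These ranges of $\beta$ and $\gamma$ are assumed throughout.

A *procedure* specifies, for each budget $n$, a randomized sequential rule. The rule takes at most $n$ observations at arbitrary points of $[0,1]^d$ and returns a number $\hat M_n$ and a point $\hat x_n$.

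**Definition 2** *Fix a procedure and a model. The sample complexity $N^{\rm val}(\varepsilon)$ is the least $n_0\ge1$ such that*
$$\Pr(|\hat M_n-M|>\varepsilon)\le1/4\quad\text{for all }n\ge n_0,$$
*and is infinite if there is no such $n_0$. Define $N^{\rm pt}(\varepsilon)$ in the same way from the event $\hat x_n\notin E_\varepsilon$. If the procedure returns a set $\hat L_n$, define $N^{\rm set}(\varepsilon)$ from the failure of $L_M\subseteq\hat L_n\subseteq E_\varepsilon$.*

Requiring success for all larger budgets excludes guesses that happen to be right at isolated values of $n$. This notion follows Balcan et al. (2010) and Katz-Samuels and Jamieson (2020).

The *complexity curve* is the nondecreasing function
$$\ell(u)=\log N(2^{-u}),$$
where $N$ is $N^{\rm val}$ or $N^{\rm pt}$. Every statement about $\ell$ below holds for both choices.

**Definition 3** *A profile is a nondecreasing right-continuous function $V$ on $[0,\infty)$ with $\gamma u\le V(u)\le su$. Put $\Delta V(t)=V(t)-V(t-)$, with $\Delta V(0)=0$, and*
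$$\Phi_V(u)=\sup_{0\le t\le u}\big(2t+\Delta V(t)\big).$$

Every profile satisfies $2u\le\Phi_V(u)\le(2+s-\gamma)u$.

### 2.1. Overview of the technique

In the lower bound, $2^{-V(u)}$ is roughly the volume of $E_{2^{-u}}$. A jump of $V$ at $t$ hides a plateau of height $2^{-t}$ in one of $2^{\Delta V(t)}$ places. Finding it costs $2^{2t+\Delta V(t)}$ observations. Smoothness imposes $V(u)\le su$, and the margin condition imposes $V(u)\ge\gamma u$.

A general function can have many decoy regions, each with its own hard structure. We handle them with nested tournaments on a tree of cubes. The tournaments are governed by a triangular array of integers $w_{ij}$. Informally, $w_{ij}$ counts the bits about the $i$-th digit of a maximizer that become visible at the $j$-th accuracy level.

The length of the $i$-th digit bounds the sum of row $i$ from above. The margin condition bounds the sum of the first $j$ columns from below. The cost of a search is governed by the sum over one rectangle of the array. We select a sequence of such rectangles with disjoint columns, and their sums become the jumps of $V$.

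## 3. Lower bounds

In this section, constants depend only on $\beta,\gamma,d$ unless stated otherwise.

**Theorem 4** *For every profile $V$ and every procedure, there is $P\in\mathcal P(\beta,\gamma)$ with standard Gaussian noise such that*
$$\ell(u)\ge\Phi_V(u)-C\sqrt u\qquad\text{for all }u\ge1.$$
*The constants $B,K,C$ do not depend on $V$ or on the procedure.*

The *core* of a cube is the concentric cube of half the side. Fix a $C^\infty$ function $\phi:\mathbb R^d\to[0,1]$ that is supported in $(0,1)^d$ and equals $1$ on $[1/4,3/4]^d$. Let $\phi_Q$ be its copy of height $1$ on a cube $Q$. Put
$$Q_0=[1/2,1]^d,\qquad\eta_0(x)=-(1/2-x_1)_+^\beta.$$

**Lemma 5** *For $i\ge1$, let $\mathcal C_i$ be a family of subcubes of $Q_0$ with side $\rho_i$ and disjoint interiors. Suppose that each cube of $\mathcal C_{i+1}$ lies in the core of a cube of $\mathcal C_i$. If $0\le c_i\le A\rho_i^\beta$, then*
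$$\eta_0+\sum_{i\ge1}c_i\sum_{Q\in\mathcal C_i}\phi_Q$$
*satisfies Assumption 2 with $B=B(A,\beta,d)$.*

**Proof** See Appendix A. ■

We use the chain rule for the Kullback–Leibler divergence. If a sequential rule is run on regression functions $f$ and $g$ with standard Gaussian noise, then
$$\mathrm{KL}(P_f\|P_g)=\tfrac12\,\mathbb E_f\sum_j(f-g)^2(X_j). \tag{2}$$

**Proof of Theorem 4** *Step 1: nested plateaus.* Suppose that we have positive numbers $v_1,v_2,\dots$ and integers $m_0=1,m_1,\dots$ such that, for $i\ge1$,
$$v_{i+1}\ge v_i+4,\qquad m_i\ge m_{i-1}+3,\qquad\gamma v_{i+1}-C\le dm_i\le sv_i+C. \tag{3}$$
We construct a model with
$$\ell(v_i)\ge2v_i+d(m_i-m_{i-1})-C\qquad\text{for all }i\ge1. \tag{4}$$

Put $e_i=4\cdot2^{-v_i}$. The regression function will be
$$\eta=\eta_0+\sum_{i\ge1}\omega_ie_i\phi_{Q_i},\qquad\omega_i\in\{1,2\}.$$
Here $Q_i$ is one of the $b_i=2^{d(m_i-m_{i-1}-1)}\ge4$ cubes of side $2^{-m_i}$ that tile the core of $Q_{i-1}$. Then $M=\sum_i\omega_ie_i$, and $\eta\le M-e_i$ outside the interior of $Q_i$. Also $2\sum_{j>i}e_j<e_i/4$.

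Assumption 2 follows from Lemma 5 and (3). If $e_{i+1}\le\tau<e_i$ and $\tau\le1$, then $E_\tau\subseteq Q_i$. This cube is covered by at most
$$2^d\max(1,2^{-dm_i}\tau^{-s})\le C\tau^{\gamma-s}$$
cubes of side $\tau^{1/\beta}$. Values $\tau\ge e_1$ affect only the constant. So Assumption 3 holds.

We choose $(Q_i,\omega_i)$ inductively. Let $\eta_{i-1}$ be the sum of $\eta_0$ and the first $i-1$ bumps, and let $M_{i-1}$ be its maximum. Put $n_i=\lfloor b_ie_i^{-2}/450\rfloor$. If $n_i=0$, choose arbitrarily. Otherwise, let $P_{i-1}$ be the law of the procedure with budget $n_i$ on $\eta_{i-1}$, and let $T(Q)$ count the design points in the interior of $Q$. By averaging over the $b_i$ candidates, we can choose $Q_i$ with
$$\frac{\mathbb E_{i-1}T(Q_i)}{n_i}+P_{i-1}(\hat x_{n_i}\in\operatorname{int}Q_i)\le\frac2{b_i}\le\frac12.$$
Set $\omega_i=2$ if $P_{i-1}(\hat M_{n_i}\le M_{i-1}+\frac32e_i)\ge\frac12$, and set $\omega_i=1$ otherwise.

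Whatever the later choices are, each of the events
$$\{|\hat M_{n_i}-M|>e_i/4\},\qquad\{\eta(\hat x_{n_i})<M-e_i/4\}$$
has $P_{i-1}$-probability at least $1/2$. Moreover, $\eta-\eta_{i-1}$ vanishes outside $\operatorname{int}Q_i$ and is at most $3e_i$. By (2),
$$\mathrm{KL}(P_{i-1}\|P_\eta)\le9e_i^2n_i/b_i\le1/50.$$
By Pinsker's inequality, both events have $P_\eta$-probability at least $0.4$. Hence $N(2^{-v_i})\ge n_i+1>b_ie_i^{-2}/450$, which is also true when $n_i=0$. This proves (4).

*Step 2: choice of the sequences.* If $\gamma=s$, then $V(u)=su$ and $\Phi_V(u)=2u$. Take an integer $k\ge\max(3,4/\beta)$, and put $m_i=1+ki$ and $v_i=\beta ki$. Then (3) holds, and (4) gives $\ell(u)\ge2u-C$.

Let $\gamma<s$. For $i\ge0$ put
$$v_i=4i^2,\qquad\tilde V_i=\min\{V(v_{i+1}),\ (sv_i-3di)_+\},\qquad m_i=1+3i+\lceil\tilde V_i/d\rceil.$$
The sequence $\tilde V_i$ is nondecreasing, $\tilde V_0=0$, and
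$$\min\{\gamma v_{i+1},sv_i\}\le dm_i\le2d+\max\{sv_i,3di\}.$$
Since $\gamma<s$, this gives (3).

For $i\ge1$ we have $\tilde V_i\ge V(v_{i+1})-Ci$ and $\tilde V_{i-1}\le V(v_i)$. Therefore $d(m_i-m_{i-1})\ge\Delta V(t)-Ci$ whenever $v_i<t\le v_{i+1}$. For $u\ge t$, (4) yields
$$\ell(u)\ge\ell(v_i)\ge2t+\Delta V(t)-C\sqrt u.$$
For $t\le v_1$ the same bound follows from $\ell\ge0$. Taking the supremum over $t\le u$ completes the proof. ■

For the set of maximizers, all accuracies can be hard at once.

**Theorem 6** *Let $0<\gamma\le s$. For every set-valued procedure there is $P\in\mathcal P(\beta,\gamma)$ with standard Gaussian noise such that*
$$N^{\rm set}(\varepsilon)\ge c\,\varepsilon^{-(2+s-\gamma)}\qquad\text{for all }0<\varepsilon\le1.$$

**Proof** Put $D=d-\beta\gamma\in[0,d)$. Choose an integer $k\ge1/\beta$ such that $b=2^{d(k-1)}$ exceeds $\max(16,2^{Dk+1})$. Let
$$\rho_i=2^{-1-ki},\qquad e_i=\rho_i^\beta,\qquad\nu_i=2^{\lceil Dki\rceil}.$$
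Then $\nu_i\asymp e_i^{\gamma-s}$.

Start with $\mathcal C_0=\{Q_0\}$. Tile the core of each cube of $\mathcal C_{i-1}$ by $b$ candidates of side $\rho_i$. Keep $\nu_i/\nu_{i-1}$ candidates from each core to form $\mathcal C_i$. This ratio is an integer in $[1,b-1]$, so there are at least $16^{\nu_{i-1}}$ possible choices of $\mathcal C_i$. Set
$$\eta=\eta_0+\sum_{i\ge1}e_i\sum_{Q\in\mathcal C_i}\phi_Q.$$
Each cube of $\mathcal C_i$ has a maximizer in its interior. For $\tau<e_i$, the set $E_\tau$ lies in the union of these interiors. This gives Assumption 3, and Lemma 5 gives Assumption 2.

Again we choose the families inductively. Let $n_i=\lfloor\nu_{i-1}e_i^{-2}/4\rfloor$, and define $\eta_{i-1}$ and $P_{i-1}$ as before. Let $\hat{\mathcal C}$ be the family of candidates whose interiors meet $\hat L_{n_i}$. Choose $\mathcal C_i$ so that the event $\mathcal A=\{\hat{\mathcal C}=\mathcal C_i\}$ satisfies $P_{i-1}(\mathcal A)\le16^{-\nu_{i-1}}$.

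For all later choices, $\|\eta-\eta_{i-1}\|_\infty\le2e_i$. So (2) gives $\mathrm{KL}(P_\eta\|P_{i-1})\le\nu_{i-1}/2$. Data processing applied to the indicator of $\mathcal A$ gives
$$P_\eta(\mathcal A)\le\frac{\nu_{i-1}/2+\ln2}{\nu_{i-1}\ln16}<\frac12.$$
For $\varepsilon<e_i$, the inclusions $L_M\subseteq\hat L_{n_i}\subseteq E_\varepsilon$ imply $\mathcal A$. Hence $N^{\rm set}(\varepsilon)>\nu_{i-1}e_i^{-2}/4$. The ratio $e_{i+1}/e_i$ is constant, and the theorem follows. ■

**Remark 7** For $\beta\le1$ and $\gamma>0$, both constructions belong to the smaller class of Minsker (2013), with uniform design distribution. Indeed, for each $m\ge1$, the term $\eta_0$ makes $\eta$ oscillate by $2^{-\beta m}$ on some dyadic cube of side $2^{-m}$. This implies his self-similarity assumption.

## 4. Upper bounds

### 4.1. Preliminary results

We estimate $\eta(x)$ by a median of means. By the inequalities of Chebyshev and Hoeffding, the median of $m$ independent averages of $q$ observations at $x$ satisfies
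$$\Pr\big(|\text{median}-\eta(x)|>2\sigma/\sqrt q\big)\le e^{-m/8}. \tag{5}$$

A *search* has the following integer parameters:

- a depth $J\ge1$, a degree $r\ge0$ and a sampling constant $h\ge1$;
- mesh increments $k_1,\dots,k_J\ge0$;
- weights $w_{ij}\ge0$ for $1\le i\le j\le J$.

The only cube of level $0$ is $[0,1]^d$. Each cube of level $i-1$ is divided into $2^{dk_i}$ equal children of level $i$. There are $2^{G_t}$ cubes of level $t$, where $G_t=d(k_1+\dots+k_t)$. Put $\varepsilon_t=2^{-t^3}$.

To *probe* a cube $Q$ of level $t\ge1$, take a regular tensor grid of $(r+1)^d$ nodes in $Q$. At each node, compute the median of $ht^3$ averages of $h\varepsilon_t^{-2}$ new observations. Let $g$ be the interpolating polynomial of degree at most $r$ in each variable. The probe returns a maximizer $x$ of $g$ on $Q$ and the *score* $g(x)+\varepsilon_t$.

Call the probe *accurate* if $\sup_Q|g-\eta|\le\varepsilon_t$. An accurate probe has two properties:
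$$Q\cap L_M\ne\emptyset\ \Rightarrow\ \text{score}\ge M,\qquad\qquad\text{score}\ge M\ \Rightarrow\ x\in E_{2\varepsilon_t}. \tag{6}$$

The search is the call $\mathrm{Score}([0,1]^d,J)$ in Algorithm 1. Every call uses new observations and new randomness.

```
Score(Q, j)                    /* Q has level at most j */
    if Q has level j: probe Q and return (score, point)
    else: (Q', z, x) := Select(Q, j); return (z, x)

Select(Q, j)                   /* Q has level i-1, and j >= i-1 */
    if j = i-1: return (uniformly random child of Q, +infinity, none)
    perform 2^(w_ij) independent trials of the form
        (Q', z, .) := Select(Q, j-1)
        (z', x)    := Score(Q', j)
        outcome    := (Q', min(z, z'), x)
    return the first outcome with the largest score
```
**Algorithm 1:** Nested tournaments.

Combining optimistic scores by minima and maxima is an idea from Bubeck et al. (2011). Retesting the winners at higher accuracy resembles successive halving (Karnin et al., 2013). Here each retest is itself a full search inside the child.

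By induction, the point returned by $\mathrm{Score}(Q,j)$ comes from a probe of level $j$ whose score is at least the returned score. Define
$$W(t,J)=\sum_{i=1}^t\sum_{j=t}^Jw_{ij},\qquad F(J)=\max_{1\le t\le J}\big(2t^3+W(t,J)\big).$$

**Lemma 8** *The number of observations in a search is determined by its parameters. It is at most $2^{F(J)+CJ}$, where $C=C(d,r,h)$. The search makes exactly $2^{W(J,J)}$ probes of level $J$.*

**Proof** Let $n_t(i,j)$ count the probes of level $t$ made by $\mathrm{Select}(Q,j)$ when $Q$ has level $i-1$. Then $n_t(i,i)=2^{w_{ii}}\mathbf 1\{i=t\}$, and for $i<j$,
$$n_t(i,j)=2^{w_{ij}}\big(n_t(i,j-1)+n_t(i+1,j)\big).$$
So $n_t(1,J)$ is a sum over lattice paths from $(1,J)$ to $(t,t)$, each step of which increases $i$ or decreases $j$. A path contributes the product of $2^{w_{ij}}$ over its vertices.

There are at most $2^{J-1}$ such paths, and they stay in the rectangle $i\le t\le j\le J$. Hence $n_t(1,J)\le2^{J-1+W(t,J)}$. For $t=J$ there is one path, and it fills the rectangle. Finally, a probe of level $t$ costs $(r+1)^dh^2t^32^{2t^3}$ observations. ■

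### 4.2. Selection of the parameters

Fix $P\in\mathcal P(\beta,\gamma)$. From now on, constants may depend on $P$. We show that good parameters exist; the final procedure will guess them.

Take $r$ from Assumption 2. Let $\Lambda$ be the sup-norm of the interpolation operator, which is the same for all cubes. Choose an integer $k_*\ge0$ with $(1+\Lambda)B2^{-\beta k_*}\le1/2$, and define the $k_i$ by
$$k_1+\dots+k_t=\lceil t^3/\beta\rceil+k_*,\qquad t\ge1.$$
Then $G_t=st^3+O(1)$. Interpolation reproduces Taylor polynomials of degree $r$, so interpolating the exact values on a cube of level $t$ gives error at most $\varepsilon_t/2$.

If $h\ge16\Lambda^2\sigma^2$, then (5) shows that a probe of level $t$ is inaccurate with probability at most $(r+1)^de^{-ht^3/8}$. Fix $h$ so large that, for all $t\ge1$,
$$\Pr(\text{a given probe of level }t\text{ is inaccurate})\le\tfrac1{10}\,2^{-G_t-4t^2}. \tag{7}$$

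**Proposition 9** *There is a deterministic infinite array $(w_{ij})_{1\le i\le j}$ with the following properties for every $J\ge1$.*

1. *The search of depth $J$ returns a point of $E_{2\varepsilon_J}$ with probability at least $1/10$.*
2. *For every $i\le J$, $\ \sum_{j=i}^Jw_{ij}\le dk_i+4J$.*
3. *$\sum_{1\le i\le j\le J}w_{ij}\ge\gamma J^3-C$.*

**Proof** Say that a call or a trial *succeeds* if its score is at least $M$. Let $q_j(Q)$ be the probability that $\mathrm{Score}(Q,j)$ succeeds. Let $p_j(Q,Q')$ be the probability that $\mathrm{Select}(Q,j)$ succeeds and returns the child $Q'$.

If $Q$ has level $i-1$, then $p_{i-1}(Q,Q')=2^{-dk_i}$. For $j\ge i$, one trial of $\mathrm{Select}(Q,j)$ succeeds with child $Q'$ with probability
$$p_{j-1}(Q,Q')\,q_j(Q'). \tag{8}$$

*Construction of the array.* Fix nested cubes $S_0\supseteq S_1\supseteq\cdots$, with $S_i$ of level $i$, that all contain one maximizer. By (6) and (7), $q_j(S_j)\ge1/5$ for $j\ge1$. We define $w_{ij}$ by induction on $j-i$ so that
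$$q_j(S_{i-1})\ge\frac15,\qquad p_j(S_{i-1},S_i)\ge\frac{2^{w_{ij}}}{10}\,p_{j-1}(S_{i-1},S_i). \tag{9}$$

A single trial of $\mathrm{Select}(S_{i-1},j)$ uses only weights that are already defined. Let $\pi$ be its probability of success. By induction, $q_j(S_i)\ge1/5$ and $p_{j-1}(S_{i-1},S_i)>0$. So $\pi>0$ by (8). Let $H=2^{w_{ij}}$ be the smallest of $1,2,4,\dots$ such that $H\pi\ge1/4$. Then
$$q_j(S_{i-1})=1-(1-\pi)^H\ge1-e^{-1/4}>1/5.$$

Either $H=1$ or $H\pi<1/2$. In both cases, any specified $H-1$ trials all fail with probability at least $1/2$. When exactly one trial succeeds, its outcome is returned. Therefore
$$p_j(S_{i-1},S_i)\ge H\cdot p_{j-1}(S_{i-1},S_i)\,q_j(S_i)\cdot\tfrac12,$$
which completes (9).

*Property 2.* Iterating (9) gives
$$1\ge p_J(S_{i-1},S_i)\ge2^{-dk_i}\prod_{j=i}^J\frac{2^{w_{ij}}}{10}.$$
Take logarithms and use $\log10<4$.

*Property 1.* By Lemma 8 and property 2, there are at most $2^{G_J+4J^2}$ probes of level $J$. By (7), all of them are accurate with probability at least $9/10$. The search succeeds with probability at least $1/5$. When both events occur, (6) places the returned point in $E_{2\varepsilon_J}$.

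*Property 3.* Let $Q$ be any cube of level $i-1<J$. A union bound over the trials and (8) give
$$p_j(Q,Q')\le2^{w_{ij}}p_{j-1}(Q,Q')\,q_j(Q').$$
Iterate over $j=i,\dots,J$, bound $q_j(Q')$ by $1$ for $j<J$, and sum over the children $Q'$. This gives
$$q_J(Q)\le2^{-dk_i+\sum_{j=i}^Jw_{ij}}\sum_{Q'\text{ child of }Q}q_J(Q').$$
Applying this inequality level by level, we obtain
$$\frac15\le q_J(S_0)\le2^{-G_J+\sum_{1\le i\le j\le J}w_{ij}}\sum_{Q\text{ of level }J}q_J(Q).$$
Cubes of level $J$ have side comparable to $\varepsilon_J^{1/\beta}$. By Assumption 3, at most $C2^{(s-\gamma)J^3}$ of them meet $E_{2\varepsilon_J}$. By (6) and (7), the others contribute at most $1$ to the last sum. Since $G_J=sJ^3+O(1)$, property 3 follows. ■

### 4.3. Estimation procedure and its analysis

The procedure runs many searches with random parameters and compares their outputs. Hedging over sampling schedules in this way is familiar from Hyperband (Li et al., 2018).

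> **Input:** a budget $n$. Put $R=\lceil2^{(\log n)^{3/4}}\rceil$. If $n<2R^2$, return arbitrary outputs.
>
> 1. Repeat the following $R$ times, independently. Draw $J-1$, $r$, $h-1$, and then all $k_i$ and $w_{ij}$, independently from the law $\Pr(v)=\frac1{(v+1)(v+2)}$ on $v=0,1,\dots$ If the resulting search needs at most $n/(2R)$ observations, run it and record its point. Otherwise record the origin.
> 2. At each recorded point, compute the median of $R$ averages of $\lfloor n/(2R^2)\rfloor$ new observations.
> 3. Return the largest median as $\hat M_n$ and the corresponding point as $\hat x_n$.

**Algorithm 2:** Estimating the maximum with budget $n$.

**Theorem 10** *For every $P\in\mathcal P(\beta,\gamma)$ there are a profile $V$ and a constant $C$ such that the complexity curve of Algorithm 2 satisfies*
$$\ell(u)\le\Phi_V(u)+Cu^{3/4}\qquad\text{for all sufficiently large }u.$$

**Proof** Use the array of Proposition 9. Property 2 gives
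$$W(t,J)\le G_t+4tJ\le st^3+CJ^2. \tag{10}$$
In particular, $2J^3\le F(J)\le(2+s)J^3+CJ^2$.

*Step 1: the cost of one accuracy level.* We claim that, for large $J$,
$$\ell(J^3-2)\le F(J)+C_1J^{9/4}. \tag{11}$$
Suppose that $\log n\ge F(J)+C_1J^{9/4}-1$. The function $x-2x^{3/4}$ is eventually increasing, and $F(J)=O(J^3)$. So, for a suitable $C_1$ and large $J$,
$$\frac n{2R^2}\ge2^{F(J)+J^{9/4}},\qquad R\ge2^{J^{9/4}}.$$
By Lemma 8, the search of depth $J$ with the parameters of Section 4.2 fits in the budget of one repetition.

These parameters are $O(J^2)$ integers, each of size $O(J^2)$. They are drawn with probability at least $2^{-CJ^2\log J}$. By property 1, the probability that no recorded point lies in $E_{2\varepsilon_J}$ is at most
$$\exp\big(-R\,2^{-CJ^2\log J}/10\big).$$
By (5), for large $J$ all the medians in step 2 of Algorithm 2 have error at most $\varepsilon_J$, except with probability $Re^{-R/8}$.

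Both failure probabilities tend to zero as $J\to\infty$, uniformly over the budgets considered. Outside these failures, $|\hat M_n-M|\le3\varepsilon_J$ and $\hat x_n\in E_{4\varepsilon_J}$. This proves (11).

*Step 2: disjoint rectangles.* Let $t(J)$ attain the maximum in $F(J)$. By (10),
$$(2+s)\,t(J)^3\ge2J^3-CJ^2.$$
Since also $t(J)\ge1$, there is $c>0$ such that $t(J)\ge cJ$ for all $J\ge1$.

Form a tree on $\{0,1,2,\dots\}$ by making $t(J)-1$ the parent of each $J\ge1$. It is infinite and rooted at $0$, and every vertex has finitely many children. By König's lemma, there are $0=J_0<J_1<\cdots$ with
$$t_m:=t(J_m)=J_{m-1}+1.$$

Put $Z_m=W(t_m,J_m)$. This is a sum over columns $J_{m-1}+1,\dots,J_m$. For $m\le m'$, consider the rectangles defining $Z_m,\dots,Z_{m'}$ and the triangle $\{i\le j\le J_{m-1}\}$. They are pairwise disjoint. All of them lie in rows $i\le t_{m'}$ and columns $j\le J_{m'}$. Properties 2 and 3 therefore give
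$$Z_m+\dots+Z_{m'}\le st_{m'}^3-\gamma J_{m-1}^3+CJ_{m'}^2.$$

For $m\ge3$ set $u_m=J_{m-1}^3-2>0$. Then $t_m^3=u_m+O(u_m^{2/3})$ and $J_m=O(u_m^{1/3})$. Hence, for $3\le m\le m'$,
$$Z_m+\dots+Z_{m'}\le su_{m'}-\gamma u_m+Cu_{m'}^{2/3}. \tag{12}$$
For large $m$, inequality (11) at $J=J_m$ and monotonicity of $\ell$ give
$$\ell(u)\le2u_m+Z_m+Cu_m^{3/4},\qquad u_m\le u\le u_{m+1}. \tag{13}$$

*Step 3: the profile.* Put $V(u)=\gamma u$ for $u<u_3$. For $m\ge3$, define successively
$$V(u_m)=\min\{V(u_m-)+Z_m,\ su_m\},$$
$$V(u)=\max\{V(u_m),\ \gamma u\}\qquad\text{for }u_m<u<u_{m+1}.$$
This is a profile. By induction on $m'$,
$$V(u_{m'}-)\le\max_{3\le m\le m'}\big(\gamma u_m+Z_m+\dots+Z_{m'-1}\big),$$
where an empty sum is zero. By (12), $V(u_m-)+Z_m\le su_m+Cu_m^{2/3}$ for every $m\ge3$. It follows that
$$\Delta V(u_m)\ge Z_m-Cu_m^{2/3}.$$
For $u\ge u_m$ we have $\Phi_V(u)\ge2u_m+\Delta V(u_m)$. Substituting these two bounds into (13) proves the theorem. ■

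### 4.4. Consequences

Theorems 4 and 10 immediately give the characterization announced in the introduction.

**Corollary 11** *For a function $\Psi:[1,\infty)\to\mathbb R$, the following are equivalent.*

1. *For every procedure there is $P\in\mathcal P(\beta,\gamma)$ with $\ell(u)\ge\Psi(u)-o(u)$ as $u\to\infty$.*
2. *There is a profile $V$ with $\Psi(u)\le\Phi_V(u)+o(u)$ as $u\to\infty$.*

Questions about individual rates now become questions about monotone functions. We answer two of them; the proofs are in Appendix B.

The first asks how often a given exponent can be forced. The upper and lower *densities* of a set $A\subseteq[1,\infty)$ are the upper and lower limits, as $U\to\infty$, of
$$\frac1{\ln U}\int_{A\cap[1,U]}\frac{du}u.$$
This gives equal weight to each range of accuracies $[\varepsilon^2,\varepsilon]$.

**Corollary 12** *For $0<\delta\le1$, let*
$$\theta(\delta)=\max_{\gamma/s\le\mu\le1}\mu^\delta(2+s-s\mu).$$

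1. *For Algorithm 2, every $P\in\mathcal P(\beta,\gamma)$ and every $a>\theta(\delta)$, the set $\{u\ge1:\ell(u)>au\}$ has upper density at most $\delta$.*
2. *For every procedure there is $P\in\mathcal P(\beta,\gamma)$ such that this set has lower density at least $\delta$ for every $a<\theta(\delta)$.*

**Remark 13** Let $\gamma<s$. Then $\theta(\delta)<2+s-\gamma$ for every $\delta>0$. So any set of scales along which Algorithm 2 needs the minimax exponent has density zero.

The maximized expression is log-concave in $\mu$. Its derivative at $\mu=1$ shows that $\theta(\delta)=2$ exactly when $\delta\ge d/(2\beta)$. For example, take Lipschitz functions on an interval with $\gamma=0$. The worst-case exponent is $3$. Yet any fixed exponent above $2$ can be forced on at most half of the scales, and the fraction one half is sharp.

The second question concerns the trade-off between the hardest and the easiest accuracies. Put
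$$\overline a=\limsup_{u\to\infty}\ell(u)/u,\qquad\underline a=\liminf_{u\to\infty}\ell(u)/u.$$

**Corollary 14** *For $2\le\lambda\le2+s-\gamma$, let*
$$\psi(\lambda)=\max\Big\{2,\ \max_{\lambda\le\kappa\le2+s-\gamma}\frac{\kappa(2+s-\kappa)}s\Big\}.$$

1. *For Algorithm 2 and every $P\in\mathcal P(\beta,\gamma)$, we have $\overline a\le2+s-\gamma$. If $\overline a\ge\lambda$, then $\underline a\le\psi(\lambda)$.*
2. *For every procedure there is $P\in\mathcal P(\beta,\gamma)$ with $\overline a\ge\lambda$ and $\underline a\ge\psi(\lambda)$.*

At the minimax exponent,
$$\psi(2+s-\gamma)=2+\frac{(\gamma-2)_+(s-\gamma)}s.$$
So when $\gamma\le2$, a function on which Algorithm 2 reaches the minimax exponent along one sequence has exponent at most $2$ along another.

## 5. Concluding remarks

The exponent in Minsker's bound cannot be improved for the level set, even for one function and along a subsequence of accuracies. For the value of the maximum it can be improved whenever $\beta\gamma<d$, and Corollary 11 says exactly how far.

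The results have limitations. The remainders in Theorems 4 and 10 are subpolynomial in $1/\varepsilon$, but larger than any power of $\log(1/\varepsilon)$. Algorithm 2 establishes what is achievable asymptotically and is not designed for small samples. It also does not report which accuracy it has reached. Finally, the profile in Theorem 10 is built from success probabilities, and we do not claim that it equals the volume profile of $\eta$. A direct geometric description of this profile remains open.

## Appendix A. Proof of Lemma 5

Let $r$ be as in Assumption 2, and put $\alpha=\beta-r\in(0,1]$. The function $\eta_0$ has $\alpha$-Hölder derivatives of order $r$. Put $f_i=c_i\sum_{Q\in\mathcal C_i}\phi_Q$. Since $\rho_{i+1}\le\rho_i/2$, the series $\sum_if_i$ converges uniformly together with its derivatives up to order $r$.

Fix a partial derivative of order $r$, and let $g_i$ be that derivative of $f_i$. Then $|g_i|\le C\rho_i^\alpha$, and $g_i$ has Lipschitz constant at most $C\rho_i^{\alpha-1}$. So the $g_i$ are $\alpha$-Hölder with a common constant. Each $g_i$ is constant on every cube of $\mathcal C_{i+1}$.

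Given $x$ and $y$, let $i$ be the first index with $g_i(x)\ne g_i(y)$. If there is none, there is nothing to prove. The terms $i$ and $i+1$ contribute at most $C\|x-y\|_\infty^\alpha$ to $\sum_j|g_j(x)-g_j(y)|$.

Suppose that a later term is nonzero at one of the two points, say $x$. Then $x$ lies in the core of some $Q\in\mathcal C_{i+1}$. As $g_i$ is constant on $Q$, we have $y\notin Q$, and so $\|x-y\|_\infty\ge\rho_{i+1}/4$. All the later terms together contribute at most
$$C\sum_{j\ge i+2}\rho_j^\alpha\le C\|x-y\|_\infty^\alpha.$$
Thus $\sum_jg_j$ is $\alpha$-Hölder, and Taylor's formula gives Assumption 2. ■

## Appendix B. Proofs of Corollaries 12 and 14

For $0<\mu<1$ with $\mu\ge\gamma/s$, define $V_\mu(0)=0$ and
$$V_\mu(u)=s\mu^{-m}\qquad\text{for }\mu^{-m}\le u<\mu^{-m-1},\ m\in\mathbb Z.$$
This is a profile, and
$$\Phi_{V_\mu}(u)\ge(2+s-s\mu)\,\mu^{-m}\qquad\text{for }u\ge\mu^{-m}. \tag{14}$$

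**Proof of Corollary 12** *Part 1.* Take $V$ from Theorem 10 and fix $a'\in(\theta(\delta),a)$. Note that $a'>2$. It suffices to bound the upper density of $\{u:\Phi_V(u)>a'u\}$. This set is empty if $V\equiv0$, so fix $t_0$ with $V(t_0)>0$.

Apart from a bounded part, the set is covered by the intervals
$$I_t=\big[t,\ (2t+\Delta V(t))/a'\big),$$
where $t>t_0$ runs over the points with $\Delta V(t)>(a'-2)t$. Put $\mu_t=1-\Delta V(t)/(st)$. Then $\mu_t\in[\gamma/s,1]$. Since $V(t)\le st$, we also have $\mu_t\ge V(t-)/V(t)>0$. By the definition of $\theta$,
$$\int_{I_t}\frac{du}u=\ln\frac{2+s-s\mu_t}{a'}\le\delta\ln\frac1{\mu_t}\le\delta\ln\frac{V(t)}{V(t-)}.$$
The sum over $t\in(t_0,U]$ is at most $\delta\ln(sU/V(t_0))$. Divide by $\ln U$ and let $U\to\infty$.

*Part 2.* Let $\mu$ attain the maximum in $\theta(\delta)$; necessarily $\mu>0$. If $\mu=1$, then $\theta(\delta)=2$, and Theorem 4 applies with any profile. Otherwise, (14) gives $\Phi_{V_\mu}(u)\ge\theta(\delta)u$ on the intervals $[\mu^{-m},\mu^{-m-\delta}]$, $m\ge0$. Their union has density $\delta$. Apply Theorem 4 to $V_\mu$. ■

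**Proof of Corollary 14** *Part 1.* Take $V$ from Theorem 10. The bound on $\overline a$ follows from $\Phi_V(u)\le(2+s-\gamma)u$.

Suppose that $\overline a\ge\lambda$ and $2<a<\underline a$. We must show that $a\le\psi(\lambda)$. Put
$$x(t)=\Delta V(t)/t,\qquad z(t)=V(t-)/t,\qquad\mathcal T=\{t>0:\ x(t)>a-2\}.$$
Then $z(t)\ge\gamma$ and $z(t)+x(t)\le s$.

For large $u$ we have $\Phi_V(u)>au$. So the supremum defining $\Phi_V(u)$ can be restricted to $t\in\mathcal T$ with $au/(2+s)\le t\le u$. In particular, $\mathcal T$ is unbounded. Let $z_*$ be the lower limit of $z(t)$ as $t\to\infty$ in $\mathcal T$. Then
$$\lambda\le\limsup_{u\to\infty}\frac{\Phi_V(u)}u\le\limsup_{t\to\infty,\ t\in\mathcal T}\big(2+x(t)\big)\le2+s-z_*.$$
Thus $\kappa:=2+s-z_*$ belongs to $[\lambda,2+s-\gamma]$.

For each large $t\in\mathcal T$, there is $t'\in\mathcal T$ with $t'\le t-1$ and $(2+x(t'))t'>a(t-1)$. Consequently,
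$$z(t)\ge\frac{V(t')}t\ge a\Big(1-\frac1t\Big)\frac{z(t')+x(t')}{2+x(t')}.$$
Let $t\to\infty$ along a sequence with $z(t)\to z_*$. Then $t'\to\infty$ as well. Passing to a subsequence on which $z(t')$ and $x(t')$ converge, we get
$$z_*\ge a\,\frac{z_*+x}{2+x}\qquad\text{for some }x\in[a-2,\ s-z_*].$$
The right side is monotone in $x$, so the inequality also holds at one of the endpoints. At $x=a-2$ it reads $z_*\ge z_*+a-2$, which is false. Hence it holds at $x=s-z_*$. This gives
$$a\le\frac{\kappa(2+s-\kappa)}s\le\psi(\lambda).$$

*Part 2.* Let $\kappa$ attain the inner maximum in $\psi(\lambda)$, and put $\mu=(2+s-\kappa)/s\in[\gamma/s,1]$.

If $0<\mu<1$, take $V=V_\mu$. By (14), the upper limit of $\Phi_V(u)/u$ is at least $\kappa$, and the lower limit is at least $\max(2,\mu\kappa)=\psi(\lambda)$.

If $\mu=1$, then $\lambda=\psi(\lambda)=2$, and any profile will do.

If $\mu=0$, then $\gamma=0$ and $\psi(\lambda)=2$. Take $V=0$ on $[0,1)$ and $V=s\,m!$ on $[m!,(m+1)!)$ for $m\ge1$. The upper limit of $\Phi_V(u)/u$ is then $2+s$, and the lower limit is at least $2$.

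In each case, Theorem 4 completes the proof. ■
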